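# Filtered Complex Droop Control With Weak Voltage Regulation Can Almost Globally Stabilize Almost Every Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—Complex droop control, also called dispatchable virtual oscillator control (dVOC), synchronizes a converter network onto the dominant mode of a linear system. Known global guarantees make the desired power flow dominant by limiting its loading and angles. We show that a real lead filter with unit dc gain, identical in all converters, removes the need for dominance: the other modes must avoid a half-line instead of a half-plane. On every connected linear network, whatever its losses, almost every power flow has this property. For each such flow we prove almost global stability of the nonlinear system with an explicit filter, provided that the voltage error is saturated and the voltage gain is below an explicit margin. The result admits stable network dynamics when the droop gain is small, and it tolerates small setpoint errors. One tuning serves any compact set of such flows. A variant covers static networks with one sufficiently damped synchronous generator of arbitrary inertia. We also show that no fixed linear design synchronizes almost all flows at once. The high-frequency gain of the filter can be exponentially large, and within our filter class this is unavoidable in the worst case.

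**Index Terms**—Almost global stability, complex droop control, complex frequency, grid-forming control, synchronization.

## I. Introduction

Synchronization is useful to a power system only if it occurs at the intended power flow. An operator selects this flow and gives each unit its power and voltage setpoints. Grid-forming converters must then reach it from local measurements, after a black start or a large disturbance. It is therefore natural to ask which power flows can be made to attract almost all initial states.

The strongest answers concern dispatchable virtual oscillator control (dVOC). Its almost global stability was proved in [2] and extended to line dynamics in [3] and to inner loops in [4]. These works assume a uniform $r/\ell$ ratio. Nonuniform networks and a class of drooped steady states are treated in [5]. All these guarantees restrict the angle differences across the whole network, and they bound the loading plus the voltage gain by the algebraic connectivity. Related conditions are known for grid-connected converters [6] and identical Stuart–Landau oscillators [7].

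He, Häberle, and Dörfler [1] explained such conditions through complex frequency [8]. The core of dVOC is a complex-linear system, and it synchronizes onto its dominant mode. With consistent setpoints, the desired flow is always a mode of this core. The conditions above place all other modes in the left half-plane. This dominance can fail at ordinary operating points. On a uniform corridor of $N$ identically tuned converters, it fails once the angle per line exceeds $\pi/N$ (Section V).

In this paper, we show that dominance is unnecessary. We insert the same real filter into every converter, which leaves the steady-state sharing rule and the nominal droop slopes unchanged. The other modes then need only avoid the nonnegative real axis. Since they depend algebraically on the complex voltages, they do so at almost every power flow. We obtain the following results.

1. A frequency-domain criterion guarantees almost global stability of the nonlinear system (Theorem 1).
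2. An explicit filter meets the criterion whenever the voltage gain is below a *half-line margin* (Theorem 2). This margin is positive for almost every flow, with no bound on loading, angles, or $r/\ell$ ratios (Theorem 3).
3. The half-line, the loss of some flows under any fixed tuning, and an exponential worst-case filter gain are each unavoidable in a specified class of linear designs (Theorem 4).
4. On a static network, the method also covers one sufficiently damped synchronous generator (Theorem 5).

The guarantees assume a linear network, a saturated voltage error, no current limits, and consistent or nearly consistent setpoints. Network dynamics require a small droop gain. The margin may be small and the filter gain large, so the results establish what is achievable and do not always give a practical tuning.

Several ingredients are classical. Testing network eigenvalues against the Nyquist plot of a common agent is standard [10]. Fractional integration narrows the unstable half-plane to a sector [11], and geometrically spaced poles approximate such operators [12]. Our real-axis obstruction is of the kind familiar in integral control [13]. In formation control, complex Laplacians are stabilized by node-dependent gains computed from the full matrix [14]. Dynamic complex-frequency controllers, with small-signal guarantees, appear in [9]. Our nonlinear proof combines a small-gain argument for synchronization [15], the gradient structure of RC circuits [16], and a composite Lyapunov function as in [3]. To our knowledge, the half-line margin and the resulting guarantee for almost every power flow are new.

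*Notation:* We write $j=\sqrt{-1}$, $\mathbf 1$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, and $\sigma_{\min}$ for the smallest singular value. The superscripts $\mathsf T$ and $\mathsf H$ denote transpose and conjugate transpose. For gradients and measure, $\mathbb C$ is identified with $\mathbb R^2$.

## II. System Description and Problem Statement

We consider a balanced three-phase system with $N\ge2$ converters, in a frame rotating at the nominal frequency $\omega_0$.

*1) Power Network:* The converter voltages $v\in\mathbb C^N$ and currents $i\in\mathbb C^N$ satisfy

$$\dot x=A_{\rm n}x+B_{\rm n}v,\qquad i=C_{\rm n}x+D_{\rm n}v, \tag{1}$$

where the matrices are complex and $A_{\rm n}$ is Hurwitz. The state $x$ may describe lines, impedance loads, and linear inner loops. The admittance matrix is $Y:=D_{\rm n}-C_{\rm n}A_{\rm n}^{-1}B_{\rm n}$. We assume that the network is connected, meaning that $Y$ is irreducible. The network is *static* if $x$ is absent, so that $i=Yv$.

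*2) Dispatch and dVOC:* A *dispatch*, or power flow, is a voltage vector $v^\star\in\mathcal D:=(\mathbb C\setminus\{0\})^N$. Converter $k$ receives only the corresponding setpoints $p_k^\star$, $q_k^\star$, and $|v_k^\star|$. It forms

$$\bar\varsigma_k^\star:=\frac{p_k^\star-jq_k^\star}{|v_k^\star|^2}=\frac{(Yv^\star)_k}{v_k^\star},\qquad e_k:=\kappa_k(\bar\varsigma_k^\star v_k-i_k)+\alpha\,\Phi\!\left(\frac{|v_k|}{|v_k^\star|}\right)v_k. \tag{2}$$

Standard dVOC is $\dot v_k=\eta e_k$, with droop gain $\eta>0$ and voltage gain $\alpha>0$. The numbers $\kappa_k\in\mathbb C\setminus\{0\}$ contain the relative gains and rotation angles. In [1], $\kappa_k=e^{j\varphi}$.

The voltage error $\Phi:[0,\infty)\to\mathbb R$ is $C^1$ and nonincreasing, with $\Phi(1)=0$ and $\Phi'(1)<0$. It is saturated in the sense that

$$L:=\sup_{r\ge0}\max\{|\Phi(r)|,\ |\Phi(r)+r\Phi'(r)|\}<\infty.$$

Thus $g(z):=\Phi(|z|)z$ is $C^1$ and $L$-Lipschitz on $\mathbb C$. For example, saturating the logarithmic error of [1] gives $\Phi(r)=\tanh(-\ln r)=(1-r^2)/(1+r^2)$, with $L=5/4$.

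*3) Filtered Complex Droop Control:* Choose $n\ge0$, time constants $\tau_1,\dots,\tau_n>0$, and weights $c_0,\dots,c_n>0$ that sum to one. Each converter implements

$$c_0\dot v_k=\eta e_k-\eta\sum_{m=1}^n\frac{c_m}{\tau_m}(v_k-w_{m,k}),\qquad \tau_m\dot w_{m,k}=\eta(v_k-w_{m,k}). \tag{3}$$

This law commutes with rotations. It needs neither communication nor a common phase reference. In the time variable $\eta t$, it reads $y(s)v_k=e_k$, where

$$y(s):=c_0s+\sum_{m=1}^n\frac{c_ms}{1+\tau_ms}. \tag{4}$$

Equivalently, $e_k$ passes through the stable filter $F(s):=s/y(s)$, with $F(0)=1$ and $F(\infty)=1/c_0$. The case $n=0$ is standard dVOC.

*Remark 1:* In a synchronous state with frequency deviation $\Omega$, all ratios $e_k/v_k$ equal $y(j\Omega/\eta)$. Imbalances are therefore shared by the usual complex droop rule. Since $y(s)=s+O(s^2)$, the droop slopes at $\Omega=0$ are also unchanged. The filter does alter the characteristic at larger deviations.

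*4) Problem Statement:* A *synchronous orbit* is the set of all rotations of a nonzero state that evolves by multiplication with $e^{j\Omega t}$, for some real $\Omega$. The dispatch defines the synchronous orbit

$$\mathcal T:=\{v=w_1=\dots=w_n=e^{j\theta}v^\star,\ x=-A_{\rm n}^{-1}B_{\rm n}v:\ \theta\in\mathbb R\}.$$

**Definition 1.** A synchronous orbit is *almost globally stable* if it is locally exponentially stable and attracts all initial states outside a set of Lebesgue measure zero.

We seek the dispatches for which $\mathcal T$ can be made almost globally stable.

## III. System Reformulation

### A. The Linear Core

Let $K:=\operatorname{diag}(\kappa_k)$ and $S:=\operatorname{diag}(\bar\varsigma^\star)-Y$. In the coordinates $z_k:=v_k/v_k^\star$, a static network gives $e_k/v_k^\star=(Az)_k+\alpha g(z_k)$, where

$$A:=\operatorname{diag}(v^\star)^{-1}KS\operatorname{diag}(v^\star),\qquad (Az)_k=\kappa_k\sum_lY_{kl}\frac{v_l^\star}{v_k^\star}(z_k-z_l). \tag{5}$$

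Let $\Pi\in\mathbb R^{(N-1)\times N}$ have orthonormal rows orthogonal to $\mathbf 1$, and set $A_\perp:=\Pi A\Pi^{\mathsf T}$. Since $A\mathbf 1=0$, we have $\Pi A=A_\perp\Pi$. The spectrum of $A$ consists of zero and the spectrum of $A_\perp$.

The *linear core* is the closed loop with a static network and $\alpha=0$. Without a filter, an eigenvalue $\lambda$ of $A$ gives a mode of complex frequency $j\omega_0+\eta\lambda$. The spectral condition of [1] then requires $A_\perp$ to be Hurwitz. With a filter, an eigenvalue of $A_\perp$ is harmful only if it equals $y(s)$ for some $\operatorname{Re}s\ge0$.

### B. The Half-Line Margin

**Definition 2.** The *half-line margin* and the *dominance deficit* of a dispatch are

$$\mu:=\min_{\lambda\ge0}\sigma_{\min}(\lambda I-A_\perp),\qquad \beta:=\lambda_{\max}\!\left(\tfrac12(A_\perp+A_\perp^{\mathsf H})\right).$$

Both are continuous in $v^\star$. The margin vanishes exactly when a second mode of the unfiltered core rotates at $\omega_0$ and does not decay. If $-A$ is a real symmetric graph Laplacian, then $\mu=-\beta$ is its algebraic connectivity. Under heavy loading $\beta$ can become positive, whereas $\mu$ generically stays away from zero.

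**Proposition 1.**

(a) For every connected network and every $K$, the set $\mathcal Z:=\{v^\star\in\mathcal D:\mu=0\}$ is closed in $\mathcal D$ and has measure zero.

(b) If $\operatorname{rank}S=N-1$, an arbitrarily small change of $K$ gives $\mu>0$.

(c) If the graph of $Y$ is a tree, every dispatch has $\operatorname{rank}S=N-1$.

*Proof:* (a) Draw an arc $k\to l$ whenever $Y_{kl}\ne0$, and let $\nu_k$ be the length of a shortest path from $k$ to $N$. By avoiding finitely many hyperplanes, choose nonzero numbers $b_k$ such that $\sum_{l:\nu_l=\nu_k-1}Y_{kl}b_l\neq0$ for all $k<N$. Along the curve $v_k^\star=b_kt^{\nu_k}$, as $t\downarrow0$,

$$|S_{kk}|\to\infty\quad(k<N),\qquad S_{NN}\to0, \tag{6}$$

while the off-diagonal entries of $S$ are constant. By Gershgorin's theorem, $N-1$ eigenvalues of $KS$ tend to infinity. These must be the eigenvalues of $A_\perp$.

Hence, for each fixed $\lambda$, the Laurent polynomial $v^\star\mapsto\det(\lambda I-A_\perp)$ is not identically zero. Its zero set has real dimension at most $2N-2$. The semialgebraic set of zeros $(\lambda,v^\star)$ with $\lambda\ge0$ therefore has dimension at most $2N-1$. Projection does not increase semialgebraic dimension [17], so $\mathcal Z$ has measure zero. It is closed because $\mu$ is continuous.

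(b) Here $\operatorname{adj}S=v^\star\psi^{\mathsf T}$ for some $\psi\ne0$. Thus

$$\det A_\perp=\operatorname{tr}\operatorname{adj}(KS)=\det K\sum_kv_k^\star\psi_k/\kappa_k,$$

which is nonzero after an arbitrarily small change of $K$. Multiplying $K$ by $e^{j\theta}$ rotates the eigenvalues of $A_\perp$. At most $N-1$ angles modulo $2\pi$ place one of them on the half-line.

(c) If $Az=0$, then (5) shows that $z$ takes the same value at a leaf and at its neighbor. Removing leaves successively shows that $z$ is constant. ∎

### C. A Filter That Compresses the Half-Plane

For $h>0$, take $c_0=2^{-n}$, $c_m=2^{-m}$, and $\tau_m=2^{-m}/h$. Then

$$y_{h,n}(s)=2^{-n}s+\sum_{m=1}^n\frac{hs}{s+2^mh}. \tag{7}$$

**Proposition 2.** If $\operatorname{Re}s\ge0$, then $\operatorname{Re}y_{h,n}(s)\ge0$. In addition,

$$|\operatorname{Im}y_{h,n}(s)|\le4h\ \text{ if }|s|\le2^nh,\qquad \operatorname{Re}y_{h,n}(s)\ge nh/2\ \text{ if }|s|\ge2^nh.$$

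*Proof:* Let $s\ne0$ and $p>0$. The real part of $s/(s+p)$ is nonnegative, and it is at least $1/2$ when $|s|\ge p$. This gives both claims about $\operatorname{Re}y_{h,n}$.

Since $|s+p|\ge\max\{|s|,p\}$, the imaginary part of $s/(s+p)$ has modulus at most $\min\{|s|/p,\,p/|s|\}$. Summing over $p=2^mh$, $m\in\mathbb Z$, gives two geometric series. Their total is $2\rho+1/\rho\le3$ for some $\rho\in(1/2,1]$. If $|s|\le2^nh$, the linear term in (7) contributes at most $h$. ∎

## IV. Stability Analysis Methods and Results

### A. A Frequency-Domain Criterion for the Nonlinear System

**Condition 1.** (Frequency-domain condition): The filter (4) satisfies

$$\sigma_{\min}\big(y(s)I-A_\perp\big)>L\alpha\quad\text{for all }\operatorname{Re}s\ge0.$$

**Theorem 1.** Under Condition 1, there is $\eta_0>0$, with $\eta_0=\infty$ for a static network, such that the following hold for the system (1)–(3) and each $\eta\in(0,\eta_0)$.

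(a) The orbit $\mathcal T$ is almost globally stable. Every trajectory that does not converge to $\mathcal T$ converges to the origin.

(b) After any sufficiently small change of the setpoints and network matrices, statement (a) holds for a synchronous orbit near $\mathcal T$. The changed setpoints need not be consistent.

The bound $\eta_0$ can be chosen uniformly on any compact set of dispatches that satisfy Condition 1.

All theorems are proved in the Appendix. Condition 1 forces the normalized converter states to agree asymptotically. Their average then follows a gradient system, whose only critical points are the origin and the desired circle.

### B. Stabilization of Almost Every Dispatch

**Condition 2.** (Parametric condition): The voltage gain and the parameters of (7) satisfy

$$L\alpha+4h<\mu,\qquad nh>2(\beta+L\alpha).$$

**Theorem 2.** Condition 2 implies Condition 1 for the filter (7). Some filter of the form (4) satisfies Condition 1 if and only if $L\alpha<\mu$.

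If $\beta+L\alpha<0$, no filter is needed. This is the type of inequality behind [2]–[5]. Theorem 2 shows that a violation of it can be compensated by filter sections, however large the violation is. The design uses only a lower bound on $\mu$ and an upper bound on $\beta$.

**Theorem 3.** Fix any connected network (1) and any nonzero complex gains $\kappa_k$, and let $\mathcal Z$ be the closed null set of Proposition 1. For every compact set $\mathcal V\subset\mathcal D\setminus\mathcal Z$, there are one filter (7), one gain $\alpha>0$, and one bound $\eta_0>0$ such that $\mathcal T$ is almost globally stable for all $v^\star\in\mathcal V$ and all $\eta\in(0,\eta_0)$. For a static network, $\eta_0=\infty$.

Taking $\mathcal V$ to be a point shows that almost every dispatch can be stabilized. Moreover, for any probability density on $\mathcal D$, one tuning covers a set of dispatches of probability arbitrarily close to one. Only the setpoints change within this set. By Proposition 1(b), a small adjustment of $K$ also covers any given dispatch with $\operatorname{rank}S=N-1$. On a tree, this includes every dispatch.

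### C. Limits of Linear Filtering

We now also allow other proper rational filters $F_k$, in minimal realizations, so that $sv_k=F_k(s)e_k$ in the time $\eta t$. For fixed filters, a pole of the core in the open right half-plane makes the dispatch unstable for all sufficiently small $\alpha$, by continuity of the Jacobian.

**Theorem 4.** Consider a connected static network with fixed $K$.

(a) Suppose that $A_\perp$ has a positive real eigenvalue. For every common real filter with $F(0)=1$, the core has a positive real pole.

(b) Fix any nonzero filters $F_1,\dots,F_N$, possibly complex and different from each other. On a nonempty open set of dispatches, the core has a pole in the open right half-plane.

(c) Let $N=2$ and $b,\varepsilon>0$. Suppose that, with a filter of the form (4), the core has no nonzero pole in the closed right half-plane at any dispatch with $\mu\ge\varepsilon$ and $\beta\le b$. Then $F(\infty)>e^{b/\varepsilon-1}$.

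Part (a) shows that a common real filter cannot remove the half-line. Part (b) shows that a fixed linear core always loses a set of positive measure. For comparison with (c), take $h=\varepsilon/5$ and $L\alpha\le\varepsilon/10$. Theorem 2 then covers the same range of $\mu$ and $\beta$, for every $N$, with $F(\infty)\le2^{10b/\varepsilon+2}$. The exponential order in $b/\varepsilon$ is thus optimal in the class (4).

### D. Extension to a System With a Synchronous Generator

The interaction with generators is left open in [1]. We treat the case of one generator on a static network. Replace converter $N$ by the classical model

$$v_N=v_N^\star e^{j\vartheta},\qquad\dot\vartheta=\omega,\qquad M\dot\omega=-D\omega+p_N^\star-\operatorname{Re}(\bar v_Ni_N). \tag{8}$$

Let $A_{\rm g}$ be $A$ with its last row and column deleted.

**Theorem 5.** Proposition 1(a) and Theorem 2 remain valid with $A_{\rm g}$ in place of $A_\perp$. If Condition 1 holds for $A_{\rm g}$, there is a constant $D_0$, independent of $M$, $D$, and $\eta$, with the following property. For every $M>0$ and whenever $\eta D>D_0$, all trajectories converge exponentially to the set of rotations of the dispatched state, with $\omega=0$.

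## V. Case Studies

Both examples are worked out analytically.

*1) A Long Transmission Corridor:* Consider a path of identical lines with admittance $y_\ell$. Let $\kappa_ky_\ell=e^{j\chi}$ and $v_k^\star=e^{jk\delta}$. By (5), $A$ acts on the differences $d_k=z_k-z_{k+1}$ as $-e^{j\chi}H$, where

$$(Hd)_k=2\cos\delta\;d_k-e^{j\delta}d_{k+1}-e^{-j\delta}d_{k-1},\qquad d_0=d_N=0.$$

The matrix $H$ is Hermitian, with eigenvalues

$$\ell_m=2\cos\delta-2\cos(m\pi/N),\qquad m=1,\dots,N-1.$$

For $\pi/N<\delta<\pi-\pi/N$, both signs occur. The spectral condition of [1] then fails for every $\chi$.

Suppose that $\delta$ is not a multiple of $\pi/N$, so that $\ell:=\min_m|\ell_m|>0$. The difference map on $\mathbf 1^\perp$ has condition number $\cot(\pi/2N)$. Hence

$$\sigma_{\min}(wI-A_\perp)\ge\tan(\pi/2N)\min_m|w+e^{j\chi}\ell_m|.$$

In particular, $\mu\ge\ell\,|\sin\chi|\tan(\pi/2N)$. A mismatch between the rotation angle and the impedance angle is what creates the margin here.

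For $\chi=\pm\pi/2$, one section suffices. Take $n=1$ and $h=2\ell/5$, and let $\operatorname{Re}s\ge0$. If $|s|\le2h$, then $|y(s)|\le|s|\le4\ell/5$. Otherwise $\operatorname{Re}y(s)\ge\ell/5$. Condition 1 therefore holds if

$$L\alpha<\tfrac{\ell}{5}\tan(\pi/2N).$$

Thus a first-order filter with $F(\infty)=2$ gives almost global stability at any corridor length. For large $N$ and $\delta$ midway between consecutive multiples of $\pi/N$, the bound is approximately $\pi^2\sin\delta/(10N^2)$. This has the same order in $N$ as the algebraic connectivity of the path.

*2) A Circulating Flow:* Consider a ring with $N\ge5$, line admittances $y_k$, and $v_k^\star=e^{2\pi jk/N}$. If $Az=0$, then $y_kv_k^\star v_{k+1}^\star(z_k-z_{k+1})$ is independent of $k$. Consequently,

$$\operatorname{rank}S=N-1\quad\Longleftrightarrow\quad\sum_k\frac1{y_kv_k^\star v_{k+1}^\star}\ne0.$$

For identical lines the sum vanishes. The opposite circulation then has the same setpoints, and by reflection symmetry identical converters cannot make either direction almost globally stable. Changing one line admittance makes the sum nonzero. With the setpoints recomputed from (2), Proposition 1(b) and Theorem 3 allow either circulation to be selected from almost all initial states.

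## VI. Conclusion

The loading and angle limits in the global theory of dVOC come from requiring the dispatch to be a dominant mode. A common filter replaces this requirement by a half-line condition that holds at almost every power flow. With saturated and sufficiently weak voltage regulation, this gives almost global stability on arbitrary connected linear networks, including stable network dynamics at small droop gain. Stiff voltage regulation, large setpoint errors, current limits, and several generators are not covered by this analysis.

## Appendix

The symbols $\gamma$ and $C$ denote positive constants that may change from line to line.

**Proof of Theorem 1.** We use the time $\eta t$ and begin with a static network. Divide $v_k$ and $w_{m,k}$ by $v_k^\star$. Let $a_0,\dots,a_n$ be the means of the normalized vectors $z,w_1,\dots,w_n$, and let $f_0,\dots,f_n$ be their images under $\Pi$. Then $z=a_0\mathbf 1+\Pi^{\mathsf T}f_0$, and

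$$c_0\dot f_0=A_\perp f_0+u-\sum_m\frac{c_m}{\tau_m}(f_0-f_m),\qquad\tau_m\dot f_m=f_0-f_m, \tag{9}$$

$$c_0\dot a_0=\alpha g(a_0)+r-\sum_m\frac{c_m}{\tau_m}(a_0-a_m),\qquad\tau_m\dot a_m=a_0-a_m. \tag{10}$$

With $g$ acting entrywise, the inputs are

$$u=\alpha\Pi[g(z)-g(a_0)\mathbf 1],\qquad r=\tfrac1N\mathbf 1^{\mathsf T}\big(A\Pi^{\mathsf T}f_0+\alpha[g(z)-g(a_0)\mathbf 1]\big).$$

They satisfy $\|u\|\le L\alpha\|f_0\|$ and $|r|\le C\|f_0\|$.

*Step 1: Disagreement.* Write (9) as $\dot f=\mathcal Af+\mathcal Bu$. An eigenvector of $\mathcal A$ with eigenvalue $s$, $\operatorname{Re}s\ge0$, would satisfy $f_m=f_0/(1+\tau_ms)$ and $(y(s)I-A_\perp)f_0=0$. Condition 1 excludes this, so $\mathcal A$ is Hurwitz.

The transfer matrix from $u$ to $L\alpha f_0$ is $L\alpha(y(s)I-A_\perp)^{-1}$. It vanishes at infinity, so Condition 1 makes its $H_\infty$ norm less than one. For a Hurwitz system with this property, the strict bounded real lemma [18] gives a Hermitian matrix $Q\succ0$ and $\epsilon>0$ such that

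$$2\operatorname{Re}f^{\mathsf H}Q(\mathcal Af+\mathcal Bu)\le\|u\|^2-L^2\alpha^2\|f_0\|^2-\epsilon\|f\|^2 \tag{11}$$

for all $f$ and $u$. (For complex data, apply the real lemma and average its quadratic form over rotations.) Along (9), the derivative of $f^{\mathsf H}Qf$ is therefore at most $-\epsilon\|f\|^2$.

*Step 2: The average.* Define

$$E(a):=-\alpha\int_1^{|a_0|}\rho\,\Phi(\rho)\,d\rho+\sum_{m=1}^n\frac{c_m}{2\tau_m}|a_0-a_m|^2.$$

This function is $C^2$, nonnegative, and radially unbounded. Equation (10) reads $c_m\dot a_m=-\nabla_{a_m}E$, with the additional term $r$ for $m=0$. Since $c_m\le1$,

$$\dot E\le-\|\nabla E\|^2+C\|\nabla E\|\|f\|.$$

The components of $\nabla E$ are an invertible linear function of $g(a_0)$ and the differences $a_m-a_0$. The assumptions on $\Phi$ make $|g(a_0)|$ comparable to $\min\{|a_0|,\,||a_0|-1|\}$ on all of $\mathbb C$. Hence $\|\nabla E\|+\|f\|$ is comparable to the distance $d_0$ from $(a,f)$ to the set

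$$\{f=0,\ a_0=\dots=a_n,\ |a_0|\in\{0,1\}\}.$$

For a sufficiently large constant $\Lambda$, the function $W_0:=E+\Lambda f^{\mathsf H}Qf$ thus satisfies

$$\dot W_0\le-\gamma d_0^2,\qquad\|\nabla W_0\|+\|(\dot a,\dot f)\|\le Cd_0. \tag{12}$$

*Step 3: Network dynamics.* Put $\tilde x:=x+A_{\rm n}^{-1}B_{\rm n}v$. Then

$$i=Yv+C_{\rm n}\tilde x,\qquad\dot{\tilde x}=\eta^{-1}A_{\rm n}\tilde x+A_{\rm n}^{-1}B_{\rm n}\dot v.$$

Equations (9) and (10) acquire terms linear in $\tilde x$ and independent of $\eta$. In particular, $\|\dot v\|\le C(d_0+\|\tilde x\|)$. Let $Q_{\rm n}\succ0$ solve $A_{\rm n}^{\mathsf H}Q_{\rm n}+Q_{\rm n}A_{\rm n}=-I$, and set $W:=W_0+\tilde x^{\mathsf H}Q_{\rm n}\tilde x$. By (12),

$$\dot W\le-\gamma d_0^2+Cd_0\|\tilde x\|-(\eta^{-1}-C)\|\tilde x\|^2,$$

with constants independent of $\eta$. Let $\zeta:=(a,f,\tilde x)$, and let $d$ be its distance to $\mathcal T\cup\{0\}$. For $\eta$ below some $\eta_0>0$,

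$$\dot W\le-\gamma d^2,\qquad\|\nabla W\|\le Cd. \tag{13}$$

For a static network, (13) follows from (12) for every $\eta$. Near $\mathcal T$, the function $W$ is comparable to $d^2$, because $\Phi'(1)<0$. Thus $\mathcal T$ is locally exponentially stable.

Inequality (11), with $\epsilon$ halved, holds with the same $Q$ at nearby dispatches. The other constants are locally uniform as well. This gives a uniform $\eta_0$ on compact sets.

*Step 4: Perturbations and convergence.* We prove (a) and (b) together, since (a) is the case of no perturbation. Fix $\eta$ and keep the coordinates $\zeta$. A change of the data adds a $C^1$ vector field $P$ that commutes with rotations and satisfies $\|P(\zeta)\|\le\delta\|\zeta\|$. For the voltage setpoints, this bound follows from $|\Phi(\rho r)-\Phi(r)|\le2L|\ln\rho|$. As the change tends to zero, $\delta\to0$ and $P\to0$ in $C^1$ on compact sets.

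Near $\mathcal T$, remove the rotation by making $a_0$ real and positive. The reduced unperturbed system has an exponentially stable equilibrium, so its Jacobian is Hurwitz. Every sufficiently $C^1$-small perturbation has a nearby exponentially stable equilibrium that attracts a fixed neighborhood. This equilibrium lifts to a synchronous orbit $\mathcal T'$, which attracts a fixed neighborhood $\mathcal N$ of $\mathcal T$. We take $\mathcal N$ bounded away from the origin.

Outside $\mathcal N$ we have $d\ge\gamma\|\zeta\|$. For small $\delta$, (13) therefore gives

$$\dot W\le-\gamma\|\zeta\|^2\quad\text{outside }\mathcal N \tag{14}$$

along the perturbed system. A trajectory that enters $\mathcal N$ converges to $\mathcal T'$. Any other trajectory is bounded and has $\int_0^\infty\|\zeta\|^2dt<\infty$. Its derivative is bounded, so it converges to zero.

*Step 5: The exceptional set.* Let $J$ be the Jacobian of the vector field at zero, and let $H_0$ be the Hessian of $W$ there. The quadratic terms of (14) give $H_0J+J^{\mathsf T}H_0\prec0$. Since $\Phi(0)>0$, the form of $H_0$ is negative in the direction $a_0=\dots=a_n\ne0$, $f=0$, $\tilde x=0$. Along the linear flow started in this direction, the form tends to $-\infty$ exponentially. Hence $J$ has an eigenvalue with positive real part.

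By the center-stable manifold theorem [19, Th. III.7], all trajectories that stay sufficiently close to zero lie in a $C^1$ manifold of positive codimension. The vector field is $C^1$ and globally Lipschitz, so its flow maps are diffeomorphisms. The states that converge to zero lie in countably many preimages of this manifold and form a null set. ∎

**Proof of Theorem 2.** Let $w=y_{h,n}(s)$ with $\operatorname{Re}s\ge0$. By Proposition 2, there are two cases. If $\operatorname{Re}w\ge0$ and $|\operatorname{Im}w|\le4h$, then

$$\sigma_{\min}(wI-A_\perp)\ge\mu-4h>L\alpha.$$

If $\operatorname{Re}w\ge nh/2$, every unit vector $f$ satisfies

$$\|(wI-A_\perp)f\|\ge\operatorname{Re}f^{\mathsf H}(wI-A_\perp)f\ge nh/2-\beta>L\alpha.$$

This proves Condition 1. If $L\alpha<\mu$, Condition 2 is met by taking $h$ small and then $n$ large. Conversely, every function (4) maps $[0,\infty)$ onto itself, so Condition 1 implies $L\alpha<\mu$. ∎

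**Proof of Theorem 3.** On $\mathcal V$, continuity gives bounds $\mu\ge\mu_0>0$ and $\beta\le\beta_0$. Choose $L\alpha=\mu_0/2$, $h=\mu_0/10$, and $n\ge0$ with $nh>2\beta_0+\mu_0$. Condition 2 then holds throughout $\mathcal V$. Apply Theorems 2 and 1. ∎

**Proof of Theorem 4.** (a) Write $F=P/R$ with coprime real polynomials, $P(0)=R(0)=1$, and $\deg P\le\deg R$. Up to a constant, the characteristic polynomial of the core is the product of $sR(s)-\lambda P(s)$ over the eigenvalues $\lambda$ of $A$. If $R$ has a positive root, so does the factor for $\lambda=0$. Otherwise $R>0$ on $[0,\infty)$. The factor for $\lambda>0$ is then negative at zero and positive for large $s$, so it has a positive root.

(b) Let $\mathcal A(v^\star)$ be the state matrix of the core in the original voltage coordinates and the time $\eta t$. It is holomorphic on $\mathcal D$. Suppose that it has no eigenvalue in the open right half-plane at any dispatch. Fix $s_0>0$ that is neither a pole nor a zero of any $F_k$, and substitute $v_k^\star=e^{\vartheta_k}$. With the principal logarithm,

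$$\vartheta\mapsto\operatorname{tr}\operatorname{Log}\big(s_0I-\mathcal A(e^\vartheta)\big)$$

is entire on $\mathbb C^N$ and has bounded imaginary part. By Liouville's theorem it is constant, and so is $\det(s_0I-\mathcal A)$.

This determinant is a fixed nonzero multiple of $\det(s_0I-\operatorname{diag}(F_k(s_0))KS)$. Along the curve in (6), the first $N-1$ diagonal entries of the latter matrix diverge. Its last diagonal entry tends to $s_0$, and its other entries are constant. Its determinant therefore diverges, which is a contradiction. Hence some dispatch has a pole in the open right half-plane, and so do all nearby dispatches.

(c) With $t=v_2^\star/v_1^\star$, we have $A_\perp=\kappa_1Y_{12}t+\kappa_2Y_{21}/t$. This scalar takes every complex value. Let $\omega_1>0$ be the first frequency at which $\operatorname{Im}y(j\omega_1)=\varepsilon$. The dispatch with $A_\perp=y(j\omega_1)$ has $\mu=\varepsilon$ and a pole at $j\omega_1$. The hypothesis thus forces $\operatorname{Re}y(j\omega_1)>b$.

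For $\omega>0$, equation (4) gives $c_0\omega\le\operatorname{Im}y(j\omega)\le\omega$. Hence $\varepsilon\le\omega_1\le\varepsilon/c_0$. For $0<\omega\le\omega_1$, it also gives

$$\frac{d}{d\omega}\operatorname{Re}y(j\omega)=\sum_m\frac{2c_m\tau_m\omega}{(1+\tau_m^2\omega^2)^2}\le\frac{\operatorname{Im}y(j\omega)}{\omega}\le\min\{1,\varepsilon/\omega\}.$$

Integration yields $b<\varepsilon(1+\ln(\omega_1/\varepsilon))\le\varepsilon(1+\ln F(\infty))$. ∎

**Proof of Theorem 5.** Along the curve in (6), all eigenvalues of $A_{\rm g}$ tend to infinity. The proof of Proposition 1(a) therefore applies. The proof of Theorem 2 is valid for any square matrix.

Multiply the normalized converter states by $e^{-j\vartheta}$, and let $f$ collect their deviations from one. In the original time,

$$\dot f=\eta(\mathcal Af+\mathcal Bu)-j\omega(f+\mathbf 1),\qquad u=\alpha g(\mathbf 1+f_0),$$

where $\mathcal A$ and $\mathcal B$ are as in (9), with $A_{\rm g}$ in place of $A_\perp$. Since $g(1)=0$, we have $\|u\|\le L\alpha\|f_0\|$. Take $Q$ from (11). The term $-j\omega f$ does not affect $f^{\mathsf H}Qf$, because $Q$ is Hermitian. The power error of the generator is

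$$\operatorname{Re}(\bar v_Ni_N)-p_N^\star=\operatorname{Re}\sum_{l<N}\bar v_N^\star Y_{Nl}v_l^\star f_{0,l}.$$

Consequently,

$$\frac d{dt}\Big(f^{\mathsf H}Qf+\tfrac12M\omega^2\Big)\le-\eta\epsilon\|f\|^2+2C\|f\||\omega|-D\omega^2,$$

where $C$ and $\epsilon$ do not depend on $M$, $D$, or $\eta$. The right-hand side is negative definite if $\eta D>D_0:=C^2/\epsilon$. ∎
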